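\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title[Speed limits for linear non-collocated stabilization]{Speed limits for linear non-collocated stabilization of reaction-diffusion systems with inexact coefficients and measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast a one-dimensional heat equation can be stabilized from the boundary when its reaction coefficient is not known exactly, as happens when the gains come from a neural operator. We consider all linear causal controllers whose sensors stay at a positive distance from the actuator. They may have any memory, and their gains may blow up. A decay profile $\rho(t)$ is called robust if it holds uniformly over a ball of coefficients, with bounded control, under measurement errors of size $\rho(t)^p$ for some finite $p$. We prove that, however small the ball, a robust profile decays at most triple-exponentially. In particular it cannot vanish in finite time, although this is possible for one known time-independent coefficient. For time-independent coefficients the triple exponential is attained, by a controller that measures one boundary value and uses only a bound on the coefficient. For such coefficients we also show that the least bound on overshoot and noise amplification compatible with the decay rate $\gamma$ on a ball is $\exp(\Theta(\gamma/\log\gamma))$, against $\exp(O(\sqrt\gamma))$ for a known plant. Finally, even with exact measurements, a memoryless linear law with finitely many point sensors needs gains of size $\exp\exp(c/(T-t))$ to stabilize a ball of coefficients in time $T$ with bounded controls.
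\end{abstract}

\maketitle

\section{Introduction}

Boundary feedback can bring a one-dimensional reaction-diffusion equation to rest at a time chosen by the designer. Coron and Nguyen proved this by switching between backstepping laws of increasing damping \cite{CN}. Continuous gain schedules and output-feedback versions followed \cite{EPEP,SKV}. The same mechanism underlies the quantitative theory of rapid stabilization, where the decay rate $\gamma$ is obtained at the cost $\exp(C\sqrt\gamma)$; see \cite{CN,Xiang} and, for recent developments, \cite{XXZ}. Since the cost grows much more slowly than $e^{\gamma}$, the state can be made to vanish faster than the gains diverge.

These designs use the reaction coefficient exactly. In this paper we ask what survives when it is known only up to an arbitrarily small error, which need not even depend on time. We answer the question for all linear controllers that do not measure the state in some neighborhood of the actuator. The cost of the rate $\gamma$ rises to $\exp(c\gamma/\log\gamma)$, and this order is exact. The new cost is just too large for the mechanism above, because $\int^\infty dE/(E\log E)$ diverges. Once the slightest tolerance to measurement errors is required, finite-time convergence gives way to a triple exponential.

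\subsection{Learned gains and the limits of prescribed-time control}

Neural operators such as DeepONet \cite{Lu} have been used to approximate backstepping gains while preserving exponential stability \cite{KBS}, and to approximate whole output-feedback laws with practical stability \cite{ZQJ}. Lyu, Biccari and Wang \cite{LBW} propose to extend this program to prescribed-time stabilization with a coefficient $\lambda(x,t)$. They list robustness to noise and to parametric uncertainty as an open problem. Their stability argument treats the kernel as bounded up to the terminal time, whereas its diagonal values are unbounded together with the damping. The natural repair is to build the singularity into the learned gain, and our results limit every repair that is linear and uses finitely many sensors. Indeed, a network that reads $\lambda$ at finitely many points returns one controller for a whole family of plants.

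Known limitations of prescribed-time control concern mostly ordinary differential equations, where the method originates \cite{Song}. They show that the gains must diverge \cite{AAC} and that this makes a class of algorithms fragile under persistent noise \cite{Ald}. Here the noise may vanish faster than any fixed power of the decay profile, and the obstruction disappears when the coefficient is known. For parabolic equations, Karafyllis and Krstic \cite{KK} found a limit on the disturbance gain attainable by single-mode boundary feedback. We know of no earlier lower bound of the kind proved below for general linear time-varying controllers.

The proof has two ingredients. First, a small potential near the actuator imitates an error in the actuator gain: a gain error of size $n^{-9}$ can be imitated to accuracy $2^{-n}$. The construction uses Marchenko's transformation operators \cite{Mar}, and it is a quantitative small-data case of the inverse problem for compactly supported potentials \cite{Kor}. Second, the closed loop is an entire function of the actuator gain, and at zero gain it is the open loop. The time that heat needs to reach the sensors limits the growth of this function, so it cannot be very small on an interval. Function theory has long been used to bound gain margins of time-invariant loops \cite{Tan}. There the complex variable is the frequency, and here it is the gain.

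The matching controller combines the flatness method of Martin, Rosier and Rouchon \cite{MRR} with the two Volterra transformations that also give the canonical forms of adaptive backstepping \cite{SK}. What is new is its robustness to the coefficient.

\subsection{Contributions and organization}

All results concern linear controllers that measure the state on $[0,a]$ for some $a<1$, the actuator being at $x=1$.

\begin{itemize}
\item We bound the worst-case decay over a small family of coefficients in terms of the closed-loop noise gain (Theorem~\ref{th:main}). The nominal coefficient may depend on time in any bounded way. It follows that no robust decay profile is faster than a triple exponential (Theorem~\ref{th:triple}).
\item For time-independent coefficients we construct controllers, independent of the coefficient, that attain these bounds up to constants in the exponents (Theorems~\ref{th:rate} and~\ref{th:attain}).
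\item For memoryless laws with finitely many point sensors we remove measurement errors from the hypotheses (Theorem~\ref{th:static}). Prescribed-time stabilization with bounded controls then tolerates no interval of actuator gains, and it tolerates a ball of coefficients only if the gains grow doubly exponentially.
\end{itemize}

Section~\ref{sec:problem} defines the plants and controllers. Section~\ref{sec:lower} proves the speed limit, and Section~\ref{sec:upper} shows that it is attained. Section~\ref{sec:static} treats memoryless and learned laws. Section~\ref{sec:conclusions} lists open problems.

\textbf{Notation:} $\|\cdot\|_p$ is the $L^p$ norm in the space variable. For a signal $F$, $|F|_t$ is the essential supremum of $|F|$ over space and over times in $[0,t]$. For a linear operator $Q$ between signals, $|Q|_t$ is the least constant such that $|QF|_t\le |Q|_t|F|_t$ for all $F$. We write $s^+=\max(s,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

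\section{Problem formulation}\label{sec:problem}

We study the plant of \cite{LBW}, with the diffusivity normalized to one:
\begin{equation}\label{eq:plant}
\begin{cases}
v_t=v_{xx}+\lambda v, & (x,t)\in(0,1)\times(0,T),\\
v_x(0,t)=qv(0,t),\quad v(1,t)=U(t), & t\in(0,T),\\
v(x,0)=v_0(x), & x\in(0,1).
\end{cases}
\end{equation}
Here $0<T\le\infty$, $q\ge0$, $v_0\in C[0,1]$ and $U\in L^\infty_{\rm loc}[0,T)$. All coefficients $\lambda$ are measurable and bounded by a constant $M$. There is a unique locally bounded weak solution, and it is continuous for $x<1$. If a source $d$ is added to the equation, the maximum principle gives
\begin{equation}\label{eq:max}
e^{-Mt}\|v(t)\|_\infty\le \|v_0\|_\infty+\sup_{s\le t}e^{-Ms}|U(s)|+t|d|_t .
\end{equation}

Fix $a\in(0,1)$ and set $\delta=1-a$. The measured state is $Y=v|_{[0,a]}$. By linearity
\[
Y=Y^0_\lambda+\cP_\lambda U,
\]
where $Y^0_\lambda$ is the response to $v_0$ with $U=0$.

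\begin{definition}
A linear controller is a linear map $\cK:C([0,a]\times[0,T))\to L^\infty_{\rm loc}[0,T)$ such that $|\cK|_t<\infty$ for every $t<T$. The closed loop is $U=\cK(Y+\nu)$, where the continuous function $\nu$ is the measurement error.
\end{definition}

Finiteness of $|\cK|_t$ implies causality, and $|\cK|_t$ is nondecreasing in $t$. The definition allows observers of any dimension, delays, sampling, and gains that diverge at $T$ at any speed.

\begin{lemma}\label{lem:latency}
For $\omega>0$ and $t<T$ let $\|F\|_{(\omega)}=\sup_{s\le t}e^{-(\omega^2+M)s}\|F(s)\|_\infty$. Then
\[
\|\cP_\lambda U\|_{(\omega)}\le 2e^{-\delta\omega}\|U\|_{(\omega)},\qquad \|QF\|_{(\omega)}\le |Q|_t\|F\|_{(\omega)}
\]
for every linear controller $Q$.
\end{lemma}

\begin{proof}
For the first bound, compare with the supersolution $e^{(\omega^2+M)s}\cosh(\omega x)/\cosh\omega$. The second follows from $|QF|_s\le |Q|_te^{(\omega^2+M)s}\|F\|_{(\omega)}$ for $s\le t$.
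\end{proof}

Taking $\omega$ large, we see that $\Id-zQ\cP_\lambda$ is invertible on $L^\infty(0,t)$ for every $z\in\mathbb C$. The inverse is causal and entire in $z$. In particular the closed loop is well posed on $[0,T)$.

Let $\lambda_0(x,t)$ be a coefficient that does not depend on $x$ for $x\in[a,1]$, and let $\epsilon>0$. We consider the family of plants
\begin{equation}\label{eq:family}
\cB=\cB(\lambda_0,a,\epsilon)=\big\{\lambda_0+\chi:\ \chi\in C[0,1],\ \chi=0\text{ on }[0,a]\cup\{1\},\ \|\chi\|_\infty\le\epsilon\big\}.
\end{equation}
Its members differ only by time-independent errors. The condition on $\lambda_0$ costs nothing. If $\lambda$ is continuous in $x$ uniformly in $t$, then every sup-norm ball around $\lambda$ contains such a family, with $\lambda_0(x,t)=\lambda(\min(x,a),t)$ and $a$ close to $1$. This $\lambda_0$ obeys the same bounds on time derivatives as $\lambda$, and increasing $a$ only enlarges the class of controllers.

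The worst-case decay and the noise gain of a controller are
\begin{align*}
R(t)&=\sup\big\{\|v(t)\|_2:\ \lambda\in\cB,\ \|v_0\|_\infty\le1,\ \nu=0\big\},\\
N(t)&=\sup\big\{|U|_t:\ \lambda\in\cB,\ v_0=0,\ |\nu|_t\le1\big\}.
\end{align*}
Both are finite for $t<T$, and $N$ is nondecreasing.

\begin{definition}\label{def:profile}
A nonincreasing function $\rho:[0,T)\to(0,1]$ is a robust decay profile for a set of coefficients if there are a linear controller and constants $p,C>0$ with the following property. For every coefficient in the set, every $\|v_0\|_\infty\le1$, and every error with $\|\nu(t)\|_\infty\le\rho(t)^p$ on $[0,T)$, we have
\[
\|v(t)\|_2\le C\rho(t),\qquad |U|_t\le C,\qquad 0\le t<T.
\]
\end{definition}

Since $p$ may be arbitrarily large, this is a very weak tolerance to measurement errors. Robust prescribed-time stabilization means that $T<\infty$ and $\rho(t)\to0$ as $t\to T$.

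\section{A speed limit for linear controllers}\label{sec:lower}

In this section $\cP$ and $Y^0$ refer to the nominal coefficient $\lambda_0$. Unless stated otherwise, constants depend only on $a,\epsilon,q$ and $M$.

\subsection{Coefficient errors that imitate an actuator gain}

We begin by reversing the backstepping problem: we prescribe the boundary value of the kernel and look for the coefficient. In the next lemma $x$ stands for the distance to the actuator.

\begin{lemma}\label{lem:inverse}
Let $0<\ell\le1/8$ and $F\in C^1[0,2\ell]$, with $F(2\ell)=F'(2\ell)=0$ and $\|F'\|_\infty\le1/16$. There are a continuous function $\chi$, vanishing for $x\ge\ell$, with $\|\chi\|_\infty\le8\|F'\|_\infty$, and a continuous kernel $k$ with $k(0,\cdot)=F$, such that
\[
\cT f(x)=f(x)+\int_x^{2\ell-x}k(x,y)f(y)\,dy\quad(x<\ell),\qquad \cT f(x)=f(x)\quad(x\ge\ell)
\]
satisfies $(\cT f)''+\chi\,\cT f=\cT(f'')$ for $f\in C^2$.
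\end{lemma}

\begin{proof}
For $0\le\eta\le\xi\le\ell$ consider the system
\begin{align}
H(\xi,\eta)&=-\frac12\int_\xi^\ell\chi(\xi')\,d\xi'-\int_\xi^\ell\!\int_0^\eta\chi(\xi'-\eta')H(\xi',\eta')\,d\eta'd\xi',\label{eq:H}\\
\chi(\xi)&=4F'(2\xi)-2\int_0^\xi\chi(\xi-\eta')H(\xi,\eta')\,d\eta'+2\int_\xi^\ell\chi(\xi'-\xi)H(\xi',\xi)\,d\xi'.\label{eq:chi}
\end{align}
The right-hand side maps the set of continuous pairs with $\|H\|_\infty,\|\chi\|_\infty\le8\|F'\|_\infty$ into itself, with Lipschitz constant at most $1/4$. Let $(H,\chi)$ be the fixed point. Then $H(\ell,\cdot)=0$, and hence $\chi(\ell)=0$. Differentiating \eqref{eq:H} along the diagonal and using \eqref{eq:chi} gives $\frac{d}{d\xi}H(\xi,\xi)=2F'(2\xi)$. Thus $H(\xi,\xi)=F(2\xi)$.

Set $k(x,y)=H(\frac{y+x}2,\frac{y-x}2)$. Then $k(0,\cdot)=F$, and \eqref{eq:H} is the integral form of
\[
k_{xx}-k_{yy}+\chi(x)k=0,\qquad 2\frac{d}{dx}k(x,x)=\chi(x),\qquad k(x,2\ell-x)=0 .
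\]
If $\chi$ is $C^1$, then $k$ is $C^2$ and two integrations by parts give the identity for $x<\ell$. For continuous $\chi$, approximate $\chi$ uniformly in the linear equation \eqref{eq:H}. Finally, $\cT f$ is $C^1$ across $x=\ell$ because $k(\ell,\ell)=0$.
\end{proof}

\begin{lemma}\label{lem:imitate}
There is $c_0\in(0,1/2)$ with the following property. For every integer $n\ge2$ and every real $z$ with $|z|\le r_n:=c_0n^{-9}$, there is $\lambda_0+\chi\in\cB$ with $\|\chi\|_\infty\le\epsilon/n$ whose measured state satisfies
\begin{equation}\label{eq:imitate}
Y=Y^0+(1+z)\cP U+S,\qquad |S|_t\le Ce^{Ct}2^{-n}\big(\|v_0\|_\infty+|U|_t\big),
\end{equation}
for all $t<T$, all inputs $U$, and all $v_0$ supported in $[0,a]$.
\end{lemma}

\begin{proof}
Multiplying $v$ and $U$ by $\exp(-\int_0^t\lambda_0(1,s)\,ds)$ affects only the constants. We may therefore assume that $\lambda_0=0$ on $[a,1]$. Put $\ell=\delta/16$.

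\emph{Step 1: a polynomial approximation of the Dirac mass.} By the Riesz theorem there is a polynomial $\Pi$ of degree at most $2n$ such that $A(y)=(2\ell-y)^2\Pi(y)$ satisfies
\begin{equation}\label{eq:moments}
\int_0^{2\ell}A(y)P(y)\,dy=P(0)\qquad\text{whenever }\deg P\le2n .
\end{equation}
Markov's inequality on $[0,2\ell]$ gives $\|\Pi'\|_\infty\le4n^2\ell^{-1}\|\Pi\|_\infty$. Hence $|\Pi|\ge\|\Pi\|_\infty/2$ on an interval of length $\ell/(8n^2)$. Taking $P=\Pi$ in \eqref{eq:moments} yields $cn^{-6}\|\Pi\|_\infty^2\le\Pi(0)$. Therefore
\[
\|A\|_\infty\le Cn^6,\qquad \|A'\|_\infty\le Cn^8 .
\]

\emph{Step 2: reduction to the nominal plant.} Let $F=-zA/(1+z)$. If $c_0$ is small, Lemma~\ref{lem:inverse} applies and gives $\|\chi\|_\infty\le\epsilon/n$. We use it in the variable $1-x$.

Let $w$ solve \eqref{eq:plant} with coefficient $\lambda_0$, datum $v_0$, and the boundary value $W$ determined by
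\begin{equation}\label{eq:W}
W(t)+\int_0^{2\ell}F(y)w(1-y,t)\,dy=U(t).
\end{equation}
Since $\|F\|_1\le1/2$, estimate \eqref{eq:max} shows that \eqref{eq:W} has a unique solution, and that
\begin{equation}\label{eq:wbound}
|w|_t\le Ce^{Ct}\big(\|v_0\|_\infty+|U|_t\big).
\end{equation}
By Lemma~\ref{lem:inverse}, $v=\cT w$ solves \eqref{eq:plant} with coefficient $\lambda_0+\chi$, input $U$ and datum $v_0$. This is immediate for continuous $U$ with $U(0)=0$, and follows in general by bounded pointwise approximation. Moreover $v=w$ on $[0,a]$. Define
\[
\mu(t)=\int_0^{2\ell}A(y)w(1-y,t)\,dy-W(t).
\]
Then \eqref{eq:W} reads $W=(1+z)U+z\mu$. So the identity in \eqref{eq:imitate} holds with $S=z\cP\mu$.

\emph{Step 3: the input $\mu$ hardly reaches the sensors.} Let $A_0=A$ and $A_j(y)=\int_y^{2\ell}A_{j-1}$. By \eqref{eq:moments}, $A_1(0)=1$ and $A_j(0)=0$ for $2\le j\le2n$. Set
\[
h_j(t)=\int_0^{2\ell}A_{2j}(y)w(1-y,t)\,dy .
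\]
Testing the equation $w_t=w_{xx}$ against $A_{2j}(1-x)$ gives $h_1'=\mu$ and $h_j'=h_{j-1}$ for $2\le j\le n$. Also $h_j(0)=0$, and
\[
|h_n|_t\le Cn^6\frac{(2\ell)^{2n}}{(2n)!}|w|_t .
\]
Let $\Gamma(y,t)=y(4\pi t^3)^{-1/2}e^{-y^2/(4t)}$. The solution of the heat equation on the half-line $y>0$ with boundary value $\mu$ and zero datum is
\[
u(y,t)=\int_0^t\Gamma(y,t-s)\mu(s)\,ds=\int_0^t\partial_y^{2n}\Gamma(y,t-s)h_n(s)\,ds .
\]
Here we integrated by parts $n$ times and used $\partial_t\Gamma=\partial_y^2\Gamma$. For complex $y$ with $|\arg y|\le\pi/6$ we have $\int_0^\infty|\Gamma(y,t)|\,dt\le\sqrt2$. Cauchy's estimate therefore gives
\[
\int_0^\infty|\partial_y^j\Gamma(y,t)|\,dt\le\sqrt2\,j!\,(4/\delta)^j,\qquad y\ge\delta/2 .
\]
Since $8\ell/\delta=1/2$, it follows that $|u|+|u_y|\le Cn^74^{-n}|w|_t$ for $y\ge\delta/2$, up to time $t$.

Take a smooth cutoff $\phi(y)$ equal to $1$ for $y\le\delta/2$ and to $0$ for $y\ge\delta$. Subtract $(\phi u)(1-x,t)$ from the nominal solution with input $\mu$ and zero datum. The difference has zero data and a source bounded by $Cn^74^{-n}|w|_t$, and it equals $\cP\mu$ on $[0,a]$. Now \eqref{eq:max} and \eqref{eq:wbound} give the bound in \eqref{eq:imitate}.

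\emph{Step 4: the value at $x=1$.} Multiply $\chi$ by a cutoff vanishing at $x=1$, so that it changes by at most $2^{-n}$ in $L^1$. By Duhamel's formula and the $L^1$--$L^\infty$ bound $Ct^{-1/2}e^{Ct}$ for the heat flow, the resulting change in $Y$ can be absorbed in $S$.
\end{proof}

\subsection{Growth of the closed loop in the complex gain}

Fix $0<r\le1/2$. For $\sigma\ge0$ let
\[
\cE_\sigma=\{r\cosh(\sigma+i\vartheta):\vartheta\in\mathbb R\}\subset\{|z|\le e^\sigma\}.
\]
Thus $\cE_0=[-r,r]$, and $-1\in\cE_{\sigma_0}$ for some $\sigma_0\in[1,\log(2/r)]$. If $f$ is entire with values in a Banach space, then
\[
m_f(\sigma)=\max_{\cE_\sigma}\log\|f\|
\]
is convex by Hadamard's three-circles theorem. In particular, if $\|f(-1)\|\ge e^{-b}$ with $b\ge0$, then
\begin{equation}\label{eq:ellipse}
m_f(0)\ge-2b-2\sigma_0\frac{m_f(\sigma)^+}{\sigma}\qquad\text{for all }\sigma\ge2\sigma_0 .
\end{equation}

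\begin{lemma}\label{lem:growth}
Let $E$ be nondecreasing with $E(s)\ge3+s$. Let $Q$ be a linear controller with $|Q|_s\le e^{E(s)}$ for $s\le t$, and set $B_z=(\Id-zQ\cP)^{-1}$. Then for $\sigma\ge0$ and $|z|\le e^\sigma$,
\begin{equation}\label{eq:growth1}
\log|B_z|_t\le C\Big(E(t)+\sigma\log E(t)+t\sigma^2+\int_0^tE^2\Big).
\end{equation}
Suppose in addition that $|B_z|_s\le e^{C_0E(s)}$ for all $s\le t$ and $z\in[-r,r]$. Then for $z\in\cE_\sigma$,
\begin{equation}\label{eq:growth2}
\log|B_z|_t\le C\Big(E(t)+\sigma\log E(t)+t\sigma^2+\sigma\int_0^tE\Big),
\end{equation}
where $C$ depends also on $C_0$, but not on $r$.
\end{lemma}

\begin{proof}
Split $[0,t]$ into intervals $(t_{j-1},t_j)$ on which $2^{j-1}<E\le2^j$. Let $d_j$ be their lengths, and discard those with $d_j=0$. There are at most $C\log E(t)$ of them, and
\begin{equation}\label{eq:sums}
\sum_j2^j\le4E(t),\qquad \sum_jd_j2^j\le2\int_0^tE,\qquad \sum_jd_j4^j\le4\int_0^tE^2 .
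\end{equation}
Since the norms are essential suprema, $|Q|_{t_j}\le e^{2^j}$. Also $t_j\le2^j$, so $|Q\cP|_{t_j}\le e^{C2^j}$.

Let $b_j(z)$ be the norm on $[0,t_j]$ of the restriction of $B_z$ to signals that vanish before $t_{j-1}$. Let $U=B_zV$ with $|V|_t\le1$. The part of $U$ before $t_{j-1}$ acts as a forcing term on the $j$th interval, so
\[
1+|U|_{t_j}\le\Big(1+b_j(z)\big(1+|z|e^{C2^j}\big)\Big)\big(1+|U|_{t_{j-1}}\big).
\]
For $|z|\le e^\sigma$ this gives
\begin{equation}\label{eq:product}
\log|B_z|_t\le C\big(E(t)+\sigma\log E(t)\big)+\sum_j\big(\log b_j(z)\big)^+ .
\end{equation}
Apply Lemma~\ref{lem:latency} on $[0,t_j]$ with $\omega=(2^j+\sigma+2)/\delta$. Then $zQ\cP$ has weighted norm at most $1/2$, and hence
\begin{equation}\label{eq:block}
\log b_j(z)\le1+Cd_j(2^j+\sigma)^2,\qquad |z|\le e^\sigma .
\end{equation}
Together with \eqref{eq:sums} and \eqref{eq:product}, this proves \eqref{eq:growth1}.

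Under the additional assumption, the convex function $m(\sigma)=\max_{\cE_\sigma}\log b_j$ satisfies $m(0)\le C_02^j$. For $\sigma\le2^j$, interpolate between this bound and \eqref{eq:block} at $\sigma=2^j$. For $\sigma\ge2^j$, use \eqref{eq:block} directly. In both cases
\[
m(\sigma)\le C\big(2^j+d_j2^j\sigma+d_j\sigma^2\big).
\]
Summing over $j$ proves \eqref{eq:growth2}.
\end{proof}

\subsection{Decay against noise gain}

We can now state the main estimate.

\begin{theorem}\label{th:main}
There is a constant $C=C(a,\epsilon,q,M)$ such that every linear controller satisfies, on the family \eqref{eq:family} and for all $t<T$,
\begin{equation}\label{eq:main}
\log\frac1{R(t)}\le C\Big(E(t)^{3/4}+\log E(t)\int_0^tE(s)\,ds\Big),\qquad E(s):=3+s+\log(1+N(s)).
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$, and write $E=E(t)$ outside integrals. Fix $v_0\ge0$ supported in $[0,a]$, with $\|v_0\|_\infty=1$. Let $Q=(\Id-\cK\cP)^{-1}\cK$ be the nominal map from the measurement error to the input. Then $|Q|_s\le N(s)$.

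For $z\in\mathbb C$, consider the auxiliary loop in which the nominal plant has actuator gain $1+z$:
\begin{equation}\label{eq:aux}
Y=Y^0+(1+z)\cP U,\qquad U=\cK(Y+\nu).
\end{equation}
It is equivalent to $U=Q(Y^0+\nu+z\cP U)$. Hence $U=B_zQ(Y^0+\nu)$, with $B_z$ as in Lemma~\ref{lem:growth}. Let $Y_z$ be its output for $\nu=0$, and define the entire function
\[
f(z)=\int_0^aY_z(x,t)\,dx .
\]
At $z=-1$ the loop is open. Comparison with the positive solution for $\lambda\equiv-M$ gives
\begin{equation}\label{eq:open}
f(-1)\ge e^{-C(1+t)} .
\end{equation}

Let $n=\lceil\Lambda E^3\rceil$, where $\Lambda$ is a large constant, and take $r=r_n$. For $z\in[-r,r]$ let $\lambda_0+\chi$ be the plant given by Lemma~\ref{lem:imitate}. We compare it with \eqref{eq:aux} in two ways.

First take zero initial data. An input $U$ generated by \eqref{eq:aux} with error $\nu$ is also generated by the true loop with error $\nu-S$. Thus, for $s\le t$,
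\[
|U|_s\le N(s)\big(|\nu|_s+Ce^{Ct}2^{-n}|U|_s\big).
\]
For large $\Lambda$ this gives $|B_zQ|_s\le2N(s)$. Since $B_z=\Id+zB_zQ\cP$, the additional assumption of Lemma~\ref{lem:growth} holds. Therefore, for all $\sigma\ge0$,
\begin{equation}\label{eq:fupper}
m_f(\sigma)^+\le C\Big(E+\sigma\log E+t\sigma^2+\sigma\int_0^tE\Big).
\end{equation}

Next take the true loop with datum $v_0$ and no error. Its input is bounded by $N(t)e^{Mt}$, so $|S|_t\le e^{CE}2^{-n}$. The same input is generated by \eqref{eq:aux} with $\nu=S$. Hence the true output differs from $Y_z$ by at most $e^{CE}2^{-n}$ on $[0,t]$, and
\begin{equation}\label{eq:fsmall}
\max_{[-r,r]}|f|\le R(t)+e^{CE}2^{-n}.
\end{equation}

Now use \eqref{eq:open} and \eqref{eq:fupper} in \eqref{eq:ellipse}, with $\sigma=2\sigma_0+E^{1/3}$. We have $\sigma_0\le C\log n$, $t\sigma\le t^2+\sigma^2$, and $t+t^2\le2\int_0^tE$. It follows that
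\begin{equation}\label{eq:flower}
\max_{[-r,r]}|f|\ge\exp\Big[-C\log n\Big(E^{2/3}+\log^2n+\int_0^tE\Big)\Big].
\end{equation}
The constants in \eqref{eq:fsmall} and \eqref{eq:flower} do not depend on $\Lambda$. Since $\int_0^tE\le E^2\le n^{2/3}$, we can fix $\Lambda$ so that the last term in \eqref{eq:fsmall} is at most half of the right-hand side of \eqref{eq:flower}. Then $\log n\le C\log E$, and \eqref{eq:main} follows.
\end{proof}

\begin{theorem}\label{th:triple}
If $\rho$ is a robust decay profile for the family \eqref{eq:family}, then there is $C>0$ such that
\[
\rho(t)\ge\exp\big(-\exp(Ce^{Ct})\big),\qquad 0\le t<T .
\]
In particular, no linear controller measuring the state on $[0,a]$ achieves robust prescribed-time stabilization of this family, however small $\epsilon$ is.
\end{theorem}

\begin{proof}
Here constants may depend on those of Definition~\ref{def:profile}. We have $R\le C\rho$. An error bounded by $\rho(t)^p$ on $[0,t]$ becomes admissible after it is cut off just before $t$. By causality and linearity, $N(t)\le C\rho(t)^{-p}$.

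Let $J(t)=3+\int_0^tE$, so that $J\ge3+t$. Theorem~\ref{th:main} gives
\[
E\le C\Big(1+t+\log\frac1\rho\Big)\le C\big(E^{3/4}+J\log E\big).
\]
Absorbing $E^{3/4}$, we get $E\le CJ\log E$. Hence $\sqrt E\le CJ$, so $\log E\le C\log J$. Thus
\[
J'=E\le CJ\log J\qquad\text{a.e.},
\]
and $\log J(t)\le e^{Ct}\log3$. Finally, $\log(1/\rho)\le C(E^{3/4}+J\log E)\le CJ^2$.
\end{proof}

\begin{remark}\label{rem:compact}
In Lemma~\ref{lem:imitate} we may round $z$ to a multiple of $2^{-n}$, so finitely many errors $\chi$ suffice for each $n$. These errors are bounded by $\epsilon/n$. Hence Theorems~\ref{th:main} and~\ref{th:triple} remain true for a compact subfamily of $\cB$, consisting of $\lambda_0$ and one sequence converging to it. The sequence does not depend on the controller.
\end{remark}

\section{A coefficient-free controller that attains the limit}\label{sec:upper}

In this section $T=\infty$, the coefficient $\lambda\in C[0,1]$ is independent of time, and $\|\lambda\|_\infty\le M$. Constants in the construction depend only on $M$ and $q$. The only measurement is $y(t)=v(0,t)$.

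We recall some classical facts \cite[Chapter 1]{Mar}. Let $\varphi(x,s)$ and $\psi(x,s)$ solve $u''+\lambda u=su$, with
\[
\varphi(0)=1,\quad \varphi'(0)=q,\qquad \psi(1)=0,\quad\psi'(1)=-1 .
\]
Put $\psi_0(x,s)=\sinh(\sqrt s(1-x))/\sqrt s$. There are Volterra operators $L_if(x)=\int_0^xL_i(x,\xi)f(\xi)\,d\xi$, with $|L_i(x,\xi)|\le C$, such that for all $s$ and $f$
\begin{equation}\label{eq:transm}
(\Id+L_1)\varphi(\cdot,s)=\cosh(x\sqrt s),\qquad \int_0^1\psi f\,dx=\int_0^1\psi_0\,(\Id+L_2)f\,dx .
\end{equation}
The operator $L_2$ is the transpose of the transformation operator attached to $x=1$. The eigenvalues $s_k$, $k\ge1$, and the normalized eigenfunctions $\Phi_k$ of the uncontrolled plant satisfy
\begin{equation}\label{eq:spec}
s_k\le M-\pi^2(k-\tfrac12)^2,\qquad \|\Phi_k\|_\infty\le C,\qquad |\Phi_k'(1)|\le Ck,\qquad |\cosh\sqrt{s_k}|\le C/k .
\end{equation}
In particular $\sum_ke^{s_kt}\le Ct^{-1/2}$ for $0<t\le1$.

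For $0<\tau\le1$ we use the norm
\[
\|f\|_*=\sup_x\frac{|f(x)|}{\cosh(x/\sqrt\tau)},\qquad\text{so that}\qquad \|f\|_*\le\|f\|_\infty\le e^{1/\sqrt\tau}\|f\|_* .
\]
In this norm $L_1$ and $L_2$ are bounded by $C\sqrt\tau$. By comparison, the uncontrolled flow over a time at most $\tau$ is bounded by $C$.

\begin{lemma}\label{lem:cycle}
There are $\tau_0,C_1>0$ with the following property. For $\tau\le\tau_0$ there is a linear causal law on $[-\tau,\tau]$, independent of $\lambda$ and using finitely many samples of $y+\nu$, such that
\begin{align}
\|v(\tau)\|_*&\le\tau^{1/4}\|v(-\tau)\|_*+e^{C_1/\tau}\sup|\nu|,\label{eq:cycle1}\\
\|v(t)\|_\infty+|U(t)|&\le e^{C_1/\tau}\big(\|v(-\tau)\|_*+\sup|\nu|\big),\qquad |t|\le\tau .\label{eq:cycle2}
\end{align}
\end{lemma}

\begin{proof}
Put $n=\lceil32/\tau\rceil$ and $X=\|v(-\tau)\|_*$.

\emph{Step 1: observation.} Let $U=0$ on $[-\tau,0]$. Let $P$ be the polynomial that interpolates $y+\nu$ at $n+1$ equally spaced points spanning $[-\tau/16,0]$. Set
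\begin{equation}\label{eq:g}
g(x)=\sum_{j\ge0}\frac{x^{2j}}{(2j)!}P^{(j)}(0).
\end{equation}
For a function $F$ holomorphic near the disc $D=\{|t|\le\tau/16\}$, Cauchy's estimate gives
\[
\sum_{j\ge0}\frac{|F^{(j)}(0)|}{(2j)!}\le e^{16/\tau}\sup_D|F| .
\]
The moduli of the Lagrange polynomials have sum at most $(4e)^n$ on $D$. Hence
\begin{equation}\label{eq:gbound}
\|g\|_\infty\le e^{C/\tau}\big(X+\sup|\nu|\big).
\end{equation}

Suppose that $\nu=0$. The uncontrolled output $y$ extends holomorphically to $\operatorname{Re}t>-\tau$, and it is bounded by $C\tau^{-1/2}\|v(-\tau)\|_\infty$ on $|t|\le\tau/2$. By Hermite's formula for the interpolation error,
\[
\sup_D|y-P|\le C(2/7)^n\tau^{-1/2}\|v(-\tau)\|_\infty .
\]
Expanding $v$ in eigenfunctions and using \eqref{eq:transm}, we find $(\Id+L_1)v(0)=\sum_jx^{2j}y^{(j)}(0)/(2j)!$. Consequently
\begin{equation}\label{eq:observer}
\|g-(\Id+L_1)v(0)\|_\infty\le Ce^{-14/\tau}X\qquad\text{if }\nu=0 .
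\end{equation}

\emph{Step 2: control.} There is a smooth function $0\le\phi\le1$, equal to $1$ for $t\le\tau/2$ and to $0$ for $t\ge\tau$, such that
\[
|\phi^{(j)}|\le e^{2n}4^{-j}j!^2 .
\]
Indeed, convolve a step with the normalized indicators of intervals of lengths $a_i=\tau n/(4\max(n,i)^2)$, $i\ge1$. Then $\sum a_i\le\tau/2$ and $|\phi^{(j)}|\le2^j/(a_1\cdots a_j)$; see \cite[Theorem 1.3.5]{Hor}.

Let $y_g$ be the output of the uncontrolled plant with $\lambda=0$, $q=0$ and datum $g$. On $(0,\tau]$ define
\begin{equation}\label{eq:flat}
h=\phi\,y_g,\qquad u(x,t)=\sum_{j\ge0}\frac{x^{2j}}{(2j)!}h^{(j)}(t),\qquad U(t)=u(1,t).
\end{equation}
For $t\le\tau/2$, $u$ is that uncontrolled solution, so $U=0$. On $[\tau/2,\tau]$, Cauchy's estimate and $n^j\le e^nj!$ give
\[
|y_g^{(j)}|\le C\tau^{-1/2}(4/\tau)^jj!\,\|g\|_\infty\le C\tau^{-1/2}e^n4^{-j}j!^2\|g\|_\infty .
\]
By the Leibniz rule, $|h^{(j)}|\le e^{C/\tau}(j+1)4^{-j}j!^2\|g\|_\infty$ there. So the series in \eqref{eq:flat} converges with its derivatives, and $|U|\le e^{C/\tau}\|g\|_\infty$. With \eqref{eq:gbound} and \eqref{eq:max}, this proves \eqref{eq:cycle2}. By linearity it also gives the noise term in \eqref{eq:cycle1}, and we assume $\nu=0$ from now on.

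The function $u$ solves $u_t=u_{xx}$ with $u_x(0,t)=0$ and $u(0,t)=h(t)$. It goes from $g$ at time $0$ to $0$ at time $\tau$. Testing against $e^{-st}\psi_0(x,s)$ gives, for every $s$,
\begin{equation}\label{eq:laplace}
\int_0^1\psi_0g\,dx+\int_0^\tau e^{-st}U(t)\,dt=\cosh\sqrt s\int_0^\tau e^{-st}h(t)\,dt .
\end{equation}
By comparison, $|h|\le C\|g\|_*$.

\emph{Step 3: effect on the true plant.} Let $g_1=(\Id+L_2)^{-1}g$. By \eqref{eq:observer} and the bounds on $L_1$ and $L_2$, for small $\tau$ we have
\[
\|g\|_*\le CX,\qquad \|v(0)-g_1\|_*\le C\sqrt\tau X .
\]
Thus the uncontrolled evolution of $v(0)-g_1$ contributes at most $C\sqrt\tau X$ to $\|v(\tau)\|_*$.

Let $v_1$ be the solution of the true plant with datum $g_1$ and input $U$. Since $\Phi_k=-\Phi_k'(1)\psi(\cdot,s_k)$, identities \eqref{eq:transm} and \eqref{eq:laplace} give
\begin{align*}
\langle v_1(\tau),\Phi_k\rangle&=-\Phi_k'(1)e^{s_k\tau}\Big(\int_0^1\psi(x,s_k)g_1(x)\,dx+\int_0^\tau e^{-s_kt}U(t)\,dt\Big)\\
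&=-\Phi_k'(1)\cosh\sqrt{s_k}\int_0^\tau e^{s_k(\tau-t)}h(t)\,dt .
\end{align*}
The large input has disappeared from this formula, and only the moderate signal $h$ remains. By \eqref{eq:spec},
\[
\|v_1(\tau)\|_\infty\le C\int_0^\tau(\tau-t)^{-1/2}|h(t)|\,dt\le C\sqrt\tau X .
\]
Choosing $\tau_0$ so that $C\sqrt\tau\le\tau^{1/4}\le1/2$ proves \eqref{eq:cycle1}.
\end{proof}

Let $\mathcal A$ be a ball of positive radius in $C[0,1]$, and fix $a\in(0,1)$. Let $\mathcal C(\gamma)$ be the infimum of the constants $\mathcal C$ for which some linear controller guarantees
\[
\|v(t)\|_\infty+|U|_{L^\infty(t,t+1)}\le\mathcal C\big(e^{-\gamma t}\|v_0\|_\infty+|\nu|_{t+1}\big),\qquad t\ge0,
\]
for all $\lambda\in\mathcal A$, $v_0$ and $\nu$. Here $|U|_{L^\infty(t,t+1)}$ is the essential supremum of $|U|$ on $(t,t+1)$.

\begin{theorem}\label{th:rate}
There are $c,C>0$, depending on $\mathcal A$, $a$ and $q$, such that for all large $\gamma$
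\[
\exp\Big(\frac{c\gamma}{\log\gamma}\Big)\le\mathcal C(\gamma)\le\exp\Big(\frac{C\gamma}{\log\gamma}\Big).
\]
The upper bound is achieved by a time-periodic controller that samples only $v(0,t)$.
\end{theorem}

\begin{proof}
The ball contains a family \eqref{eq:family}, possibly with a larger $a$. For an admissible constant $\mathcal C$ we have $N\le\mathcal C$ and $R(1)\le\mathcal Ce^{-\gamma}$. With $\bar E=4+\log(1+\mathcal C)$, Theorem~\ref{th:main} at $t=1$ gives $\gamma\le C\bar E\log\bar E$. This is the lower bound.

For the upper bound, repeat the cycle of Lemma~\ref{lem:cycle}, with $\tau$ defined by $\gamma=\log(1/\tau)/(8\tau)$. Then $\tau^{1/4}=e^{-2\gamma\tau}$. After $j$ cycles,
\[
\|v(2j\tau)\|_*\le e^{-2\gamma j\tau}\|v_0\|_\infty+2e^{C_1/\tau}|\nu|_{2j\tau} .
\]
With \eqref{eq:cycle2}, this gives $\mathcal C(\gamma)\le e^{C/\tau}$. Finally, $1/\tau\sim8\gamma/\log\gamma$.
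\end{proof}

\begin{theorem}\label{th:attain}
For every $M$ and $q$, the set $\{\lambda\in C[0,1]:\|\lambda\|_\infty\le M\}$ has a robust decay profile on $[0,\infty)$ with
\[
\rho(t)\le\exp\big(-\exp(ce^{ct})\big)
\]
for some $c>0$. The controller samples only $v(0,t)$.
\end{theorem}

\begin{proof}
Let $b=C_1+1$ and $p=3b$. Choose $k_0\ge1$ with $2^{-k_0}\le\tau_0$. Stage $k\ge k_0$ consists of $j_k=\lceil B2^k/k\rceil$ cycles with $\tau=2^{-k}$. The constant $B$ is chosen so that
\begin{equation}\label{eq:stage}
(\tau^{1/4})^{j_k}\le2^{-B2^k/4}\le\tfrac12e^{-b2^k}.
\end{equation}
Set $\rho=e^{-2^k}$ during stage $k$, and let $X_k$ be the norm $\|v\|_*$ at its start. The norm $\|\cdot\|_*$ decreases when $\tau$ decreases. Hence, for admissible errors, \eqref{eq:cycle1} gives
\[
X_{k+1}\le\tfrac12e^{-b2^k}X_k+2e^{-2b2^k}.
\]
By induction $X_k\le Ce^{-b2^k}$. The same bound, with a larger $C$, holds at the start of every cycle of stage $k$. By \eqref{eq:cycle2}, $\|v\|_\infty+|U|\le Ce^{-2^k}$ throughout that stage.

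Stage $k$ lasts between $2B/k$ and $2B/k+2^{1-k}$. So the stages fill $[0,\infty)$, and $t\le2B\log k+C$ during stage $k$. This gives the bound on $\rho$.
\end{proof}

\begin{remark}\label{rem:known}
Suppose that $\lambda$ is known. In \eqref{eq:g} and \eqref{eq:flat}, replace $x^{2j}/(2j)!$ by its image under $(\Id+L_1)^{-1}$, which is the coefficient of $s^j$ in $\varphi(x,s)$. Define $y_g$ with the true plant. This is the flatness control of \cite{MRR2}. Then $g$ approximates $v(0)$ itself as in \eqref{eq:observer}, and the control steers $g$ exactly to zero. So the factor $\tau^{1/4}$ in \eqref{eq:cycle1} becomes $e^{-13/\tau}$.

The cost of the rate $\gamma$ is then at most $\exp(C\sqrt\gamma)$. Moreover, a fixed number of cycles per stage suffices in \eqref{eq:stage}, so the stages have finite total length, which is small when $k_0$ is large. Thus a single known coefficient admits robust prescribed-time stabilization in any time. The obstruction in Theorem~\ref{th:triple} is caused by the coefficient error.
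\end{remark}

\section{Memoryless and learned feedback laws}\label{sec:static}

Let $T<\infty$. When the integral in a backstepping law is evaluated by quadrature with fixed nodes in $[0,1)$, the implemented control has the form
\begin{equation}\label{eq:static}
U(t)=\sum_{i=1}^m\kappa_i(t)v(x_i,t),\qquad 0\le x_1<\dots<x_m\le a,\quad \kappa_i\in C[0,T).
\end{equation}
We now assume exact measurements. We say that \eqref{eq:static} \emph{stabilizes in time $T$} if, for every $v_0\in C[0,1]$, the control is bounded on $[0,T)$ and $\|v(t)\|_2\to0$ as $t\to T$. Write $|\kappa|=\sum_i|\kappa_i|$ and $G(t)=\max_{s\le t}|\kappa(s)|$.

\begin{theorem}\label{th:static}
\begin{itemize}
\item[(a)] If \eqref{eq:static} stabilizes in time $T$ every plant of a family \eqref{eq:family}, then there is $c>0$ such that
\[
G(t)\ge\exp\exp\Big(\frac{c}{T-t}\Big)\qquad\text{for all $t$ close to $T$.}
\]
\item[(b)] Let $\lambda$ be any bounded coefficient. There is no open interval of numbers $\beta$ such that the gains $\beta\kappa$ all stabilize that plant in time $T$. No growth condition on $\kappa$ is needed.
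\end{itemize}
\end{theorem}

\begin{proof}
Here constants may depend on all the data, but not on $t$, $n$, $z$ or $\sigma$. Take nonzero continuous functions $f_1,\dots,f_m\ge0$ with disjoint supports in $(0,a)$, ordered from left to right. Let $v^j$ be the uncontrolled solutions with these data, for any bounded coefficient. We use the determinant of Karlin and McGregor \cite{KM},
\[
\Psi(\xi,t)=\det[v^j(\xi_i,t)],\qquad 0\le\xi_1<\dots<\xi_m<1 .
\]
It solves the heat equation on this simplex with the bounded potential $\sum_i\lambda(\xi_i,t)$. It satisfies the Robin condition on the face $\xi_1=0$ and vanishes on the other faces. Its initial value is $\prod_if_i(\xi_i)\ge0$. By the strong maximum principle and Hopf's lemma,
\begin{equation}\label{eq:KM}
\det[v^j(x_i,t)]\ge c>0,\qquad T/2\le t\le T .
\end{equation}

(a) The set of plants in $\cB$ for which the $m$ controls generated by $f_1,\dots,f_m$ are bounded by a given integer is closed. These sets cover $\cB$. By Baire's theorem one of them has interior points. It then contains a family \eqref{eq:family}, with a new center, a larger $a$ and a smaller $\epsilon$. We replace $\cB$ by this family. The controls, and by \eqref{eq:max} the states, are now uniformly bounded.

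Let $\mathsf Y(t)$ be the matrix of the $m$ sensor readings along these $m$ closed-loop solutions. Both $\mathsf Y(t)$ and $\kappa(t)^\top\mathsf Y(t)$ are bounded. By Cramer's rule,
\begin{equation}\label{eq:cramer}
|\det\mathsf Y(t)|\le\frac{C}{1+|\kappa(t)|}.
\end{equation}

Set
\[
E(t)=3+t+\log(1+G(t)),\qquad I(t)=3+\int_0^tE^2,\qquad Z=E+I .
\]
Fix $t\in[T/2,T)$. Let $f(z)$ be the same determinant for the auxiliary loop \eqref{eq:aux} with $\nu=0$. The input of that loop is $(\Id-(1+z)\cK\cP)^{-1}\cK(Y^0+\nu)$. By \eqref{eq:growth1} with $Q=\cK$, this operator and $f(z)$ are both bounded by $e^{C(Z+\sigma^2)}$ for $|z|\le e^\sigma$. Also $f(-1)\ge c$ by \eqref{eq:KM}. Taking $\sigma=2\sigma_0+\sqrt Z$ in \eqref{eq:ellipse}, we obtain
\begin{equation}\label{eq:detlower}
\max_{[-r,r]}|f|\ge\exp\big(-C\sigma_0(\sqrt Z+\sigma_0)\big).
\end{equation}

Take $r=r_n$. As in the proof of Theorem~\ref{th:main}, the true loop given by Lemma~\ref{lem:imitate} is the auxiliary loop with error $S$, and now $|S|_t\le C2^{-n}$. Together with \eqref{eq:cramer}, this gives
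\[
\max_{[-r,r]}|f|\le\frac{C}{1+|\kappa(t)|}+e^{CZ}2^{-n}.
\]
Choose $n=\lceil\Lambda Z\rceil$ with $\Lambda$ large. Since $\sigma_0\le C\log n$, the last term is at most half of the right-hand side of \eqref{eq:detlower}. Hence $\log(1+|\kappa(t)|)\le C\sqrt Z\log Z$. As $Z$ is nondecreasing, $E\le C\sqrt Z\log Z$ on $[T/2,T)$. It follows that $Z\le CI$, and therefore
\begin{equation}\label{eq:osgood}
I'=E^2\le CI\log^2I\qquad\text{on }[T/2,T).
\end{equation}

Suppose that $I$ is bounded. Then $G$ is bounded by \eqref{eq:osgood}. Extend $\kappa$ and $\lambda_0$ by zero beyond $T$. Theorem~\ref{th:main} at time $T$ gives a plant and a datum with $v(T)\ne0$. Since $v$ is continuous in $L^2$, this contradicts the hypothesis.

Thus $I(t)\to\infty$ as $t\to T$. Integrating \eqref{eq:osgood} from $t$ to $T$ gives $\log I(t)\ge c/(T-t)$. The claim follows from $I(t)\le3+TE(t)^2$.

(b) Suppose there is such an interval. By Baire's theorem and a rescaling of $\kappa$, the $m$ controls are uniformly bounded for $\beta=1+z$, $z\in[-r,r]$, with some fixed $r\le1/2$. These closed loops are exactly \eqref{eq:aux} with nominal coefficient $\lambda$. Lemma~\ref{lem:imitate} is not needed, and Lemma~\ref{lem:growth} holds for every bounded coefficient. Now $\sigma_0$ is constant, so \eqref{eq:cramer} and \eqref{eq:detlower} give $E\le C\sqrt Z$. Hence $I'\le CI$, and $G$ is bounded.

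The determinant $f$ at time $T$ is then an entire function of $z$. It vanishes on $[-r,r]$ by hypothesis, and $f(-1)>0$ by \eqref{eq:KM}. This is a contradiction.
\end{proof}

\begin{remark}
Consider any design map $\lambda\mapsto\cK_\lambda$, with values in the linear controllers, that reads $\lambda$ at finitely many points of $[0,1]$ and at any set of times. An example is a DeepONet kernel followed by a quadrature as in \eqref{eq:static}. If $a$ exceeds all those points that lie in $[0,1)$, the map is constant on $\cB$. Theorems~\ref{th:main}, \ref{th:triple} and \ref{th:static}(a) then apply, whatever the size, training or accuracy of the network. In particular, if the learned gains in \eqref{eq:static} are bounded by $\exp(C(T-t)^{-b})$ for some $C$ and $b$, they fail to stabilize some plant of $\cB$ in time $T$. By Remark~\ref{rem:compact}, the first two theorems already apply on a compact set of coefficients, which is the setting of the universal approximation theorems.
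\end{remark}

\section{Conclusions and open problems}\label{sec:conclusions}

For linear controllers that sense away from the actuator, the gap between an exact and an almost exact coefficient does not close as the error tends to zero. For a known time-independent coefficient, the rate $\gamma$ costs at most $\exp(C\sqrt\gamma)$ and robust prescribed-time stabilization is possible. On any ball of such coefficients, the cost is $\exp(\Theta(\gamma/\log\gamma))$ and the best robust decay is triple-exponential. Both limits are attained without solving or learning a kernel equation. We have not optimized the constants, and the following questions remain open here.

\begin{itemize}
\item[1.] \textbf{Sensing up to the actuator}: our lower bounds do not cover the flux $v_x(1,t)$, or an exact integral of the state over all of $(0,1)$. Does the same limit hold for these measurements?
\item[2.] \textbf{Nonlinear feedback}: the proof uses the holomorphic dependence of the loop on the actuator gain. It does not cover adaptive laws, or the nonlinear learned feedback of \cite[Section 4]{LBW}.
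\item[3.] \textbf{Doubly exponential gains}: Theorem~\ref{th:static}(a) does not decide whether such gains can stabilize a ball of coefficients in time $T$ when the measurements are exact.
\item[4.] \textbf{Time-dependent coefficients}: the lower bounds allow them, but Lemma~\ref{lem:cycle} uses time invariance. It is natural to ask whether the triple exponential is still attained in the Gevrey classes of \cite{LBW}.
\end{itemize}

\end{document}
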